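# APPROXIMATE STRONG NASH EQUILIBRIA IN POLYNOMIAL TIME FOR GAMES WITH SUBMODULAR PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy profile is a $c$-strong Nash equilibrium if no coalition can multiply the expected payoff of each of its members by more than $c$. We prove that every finite game whose payoffs are non-negative monotone submodular functions of the set of chosen actions has a 2-strong Nash equilibrium in independent mixed strategies. A randomized algorithm with value oracles finds a $(2+\varepsilon)$-strong Nash equilibrium in time polynomial in the number $n$ of players, the number of actions, and $1/\varepsilon$. Even for additive payoffs, no factor below 2 holds for all $n$, and pure strategies cannot guarantee the factor $n^{1/10}$. Without monotonicity, we obtain the factor 9 in polynomial time, provided that players may abstain. We also prove that pure 2-strong Nash equilibria exist in finite-dimensional generalized games with smooth non-negative monotone DR-submodular payoffs, under standard assumptions on the constraints.

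**Keywords.** Continuous greedy method; Generalized games; Strong Nash equilibrium; Submodular functions; Variational inequalities.

## 1. Introduction

A strong Nash equilibrium, defined by Aumann [1], is a strategy profile from which no coalition can deviate to the benefit of all its members. Sufficient conditions for existence were given by Ichiishi [2], Nessah and Tian [3], and Scalzo [4]. These conditions link the interests of different coalitions. One would prefer a theorem whose hypotheses can be checked on each payoff function separately.

Liu [5] approached this question through variational inequalities and the quasi-Ky Fan minimax inequality. Theorem 4.2 and Corollary 4.1 of [5] state that continuity and quasi-concavity of the payoffs suffice on compact convex strategy sets. These two statements do not hold. On $[0,1]^2$, let
$$u_1(x)=x_1+2(1-x_2),\qquad u_2(x)=x_2+2(1-x_1).$$
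The only Nash equilibrium is $(1,1)$, and both players prefer $(0,0)$. The proof in [5] selects one point of a finite set which minimizes several functions at once, and such a point need not exist.

Since exact existence fails for affine payoffs, it is natural to bound the factor by which a coalition can gain. Constant bounds are known for particular models: job scheduling [6], facility location with cost sharing [7], and coordination games on graphs [8, 9]. For general games, M. Liu, Farina, and Ozdaglar [10] showed that minimizing the gains of coalitions is NP-hard, and their algorithm for the average gain is exponential in a treewidth parameter. Scarf's theorem on the $\alpha$-core [11] covers all quasi-concave payoffs, but it lets the other players retaliate and gives no efficient algorithm. Approximate cores have also been studied for public goods chosen under a common constraint [12, 13, 14]. The closest of these results is [14], which gives a constant factor in polynomial time for submodular utilities and a single budget.

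We consider games in which each payoff is an arbitrary submodular function of the set of actions taken. Thus an action is worth less to each player when more actions are already present. Coverage, information sharing, and the private provision of public goods are typical examples. Each player controls his or her own actions, and no relation between the payoffs of different players is assumed. Up to positive affine changes of the payoffs, the monotone games of this kind include all bimatrix games (Remark 3.1). Computing an exact Nash equilibrium in them is therefore PPAD-hard [15].

Our results are the following.

1. For non-negative monotone submodular payoffs, a 2-strong Nash equilibrium exists in independent mixed strategies, and a $(2+\varepsilon)$-strong one can be found in randomized polynomial time (Theorem 3.1). The guarantee covers all $2^n-1$ coalitions and their correlated deviations.
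2. If players may abstain, monotonicity can be dropped, with the factor 9 (Theorem 3.2).
3. For continuous games with smooth non-negative monotone DR-submodular payoffs, the method gives pure profiles with the factor 2 and a small additive error. Existence with the factor 2 extends to generalized games (Theorems 4.1 and 4.2).
4. The factor 2 is optimal, and in finite games mixing is necessary for any constant factor (Theorems 5.1 and 5.2).

Several ingredients are known. The weights in Section 2 play the role of Lindahl prices; see Foley [16] and Elliott and Golub [17]. Convexity in the logarithms of prices underlies the convex program of Nenakov and Primak and of Jain [18] for linear exchange markets. We use the continuous greedy method [19], which was combined with weight updates in [20] and adapted to non-monotone functions in [21]. Our weights are updated by regret matching [22].

The new step concerns the way these ingredients fit together. Equilibrium weights are normally obtained as a fixed point. We let the weights change freely along a greedy path. Marginal values only decrease along the path, and as a result the *geometric mean* of the weights certifies the stability of its endpoint.

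## 2. Solutions of a System of Variational Inequalities

Let $N=\{1,\dots,n\}$. A *coalition* is a non-empty subset of $N$. Inequalities between vectors are coordinatewise, $z_+$ is the positive part of $z$, and $\mathbf 1=(1,\dots,1)$. A mapping $P$ is *antitone* if $z\le z'$ implies $P(z)\ge P(z')$.

For $j\in N$, let $X_j\subseteq\mathbb R_+^{m_j}$ be non-empty, and put $X=\prod_jX_j$. Given vectors $q_{ij}\in\mathbb R_+^{m_j}$ and numbers $v_j$, consider the problem
$$\begin{cases}\text{Find }\lambda_1,\dots,\lambda_n>0&\text{such that}\\ \sum_{i\in N}\lambda_i\langle q_{ij},y_j\rangle\le\lambda_jv_j&\forall j\in N,\ \forall y_j\in X_j.\end{cases}\tag{2.1}$$
In the applications, $\langle q_{ij},y_j\rangle$ bounds what the strategy $y_j$ of player $j$ can add to the payoff of player $i$. The inequalities (2.1) involve one strategy set at a time, but they control every coalition.

**Proposition 2.1.** *Suppose that (2.1) has a solution. Then, for every coalition $S$ and every $y_S\in\prod_{j\in S}X_j$, there is $i\in S$ with $\sum_{j\in S}\langle q_{ij},y_j\rangle\le v_i$.*

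*Proof.* Sum (2.1) over $j\in S$ and discard the non-negative terms with $i\notin S$. This gives
$$\sum_{i\in S}\lambda_i\sum_{j\in S}\langle q_{ij},y_j\rangle\le\sum_{i\in S}\lambda_iv_i .$$
The claim follows because all $\lambda_i$ are positive. □

For the rest of this section, the sets $X_j$ are compact.

**Algorithm 2.1.** Fix $\eta\in(0,1]$ and an integer $T\ge256n^5/\eta^4$. Put $\beta=\eta/4$, $\gamma=\beta/n^2$, and $G^0=0\in\mathbb Z^n$. For $t=0,\dots,T-1$, do the following.

(i) Receive vectors $p^t_{ij}\in\mathbb R_+^{m_j}$ with $\langle p^t_{ij},y_j\rangle\le1$ for all $y_j\in X_j$. They may depend on the earlier steps.

(ii) Let $\hat w^t=G^t_+/\|G^t_+\|_1$, or $\hat w^t=\mathbf 1/n$ if $G_+^t=0$. Put $w^t=\hat w^t+\gamma\mathbf 1$.

(iii) For each $j$, choose $d_j^t\in X_j$ maximizing $\sum_iw_i^t\langle p_{ij}^t,\cdot\rangle$.

(iv) Compute
$$\pi_j^t=\frac1{w_j^t}\sum_{i\in N}w_i^t\langle p^t_{ij},d^t_j\rangle,\qquad r_j^t=\sum_{k\in N}\langle p^t_{jk},d_k^t\rangle,\qquad g_j^t=\Big\lfloor\frac{\pi_j^t-r_j^t}{\beta}\Big\rfloor-1,$$
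and set $G^{t+1}=G^t+g^t$.

Here $\pi_j^t$ measures what player $j$ supplies and $r_j^t$ what player $j$ receives. Weight goes to players who have supplied more than they have received. The rounding keeps the counters integral.

**Theorem 2.1.** *Run Algorithm 2.1, and let $q_{ij}$ be any vectors with $0\le q_{ij}\le p_{ij}^t$ for all $t$. Then $\lambda_i=\prod_{t<T}(w_i^t)^{1/T}$ solves (2.1) with*
$$v_j=\frac1T\sum_{t<T}r_j^t+\eta .$$

*Proof.* Both $\langle w^t,\pi^t\rangle$ and $\langle w^t,r^t\rangle$ equal $\sum_{i,j}w_i^t\langle p_{ij}^t,d_j^t\rangle$. Since $\pi_j^t\ge0$ and $r_j^t\le n$, it follows that
$$\langle\hat w^t,\pi^t-r^t\rangle=-\gamma\sum_j(\pi_j^t-r_j^t)\le\gamma n^2=\beta .$$
By the definition of $g^t$,
$$\pi_j^t-r_j^t-2\beta\le\beta g_j^t\le\pi_j^t-r_j^t-\beta.\tag{2.2}$$
The coordinates of $\hat w^t$ sum to 1. Hence $\langle\hat w^t,g^t\rangle\le0$, and so $\langle G_+^t,g^t\rangle\le0$.

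Next, $\sum_iw_i^t\le2$ and $w_j^t\ge\gamma$ give $\pi_j^t\le2/\gamma$. Together with $0\le r_j^t\le n$ and (2.2), this yields $|\beta g_j^t|\le2/\gamma=8n^2/\eta$. In the Euclidean norm,
$$\|G_+^{t+1}\|^2\le\|G_+^t+g^t\|^2\le\|G_+^t\|^2+\|g^t\|^2 .$$
Therefore $\beta G_j^T\le8n^2\sqrt{nT}/\eta\le T\eta/2$. Summing the left inequality in (2.2), we obtain
$$\frac1T\sum_{t<T}\pi_j^t\le\frac1T\sum_{t<T}r_j^t+\frac\eta2+2\beta=v_j .\tag{2.3}$$

By the arithmetic-geometric mean inequality, $\lambda_i/\lambda_j\le T^{-1}\sum_tw_i^t/w_j^t$ for all $i$ and $j$. For $y_j\in X_j$, step (iii) now gives
$$\sum_i\frac{\lambda_i}{\lambda_j}\langle q_{ij},y_j\rangle\le\frac1T\sum_{t<T}\sum_i\frac{w_i^t}{w_j^t}\langle p_{ij}^t,y_j\rangle\le\frac1T\sum_{t<T}\pi_j^t .$$
Combining this with (2.3) proves the theorem. □

## 3. Approximate Strong Nash Equilibria in Finite Games

Let $A_1,\dots,A_n$ be disjoint non-empty finite sets of actions. Put $E=\bigcup_jA_j$ and $m=|E|$. A function $f:2^E\to\mathbb R_+$ is *submodular* if
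$$f(D\cup\{a\})-f(D)\ge f(D'\cup\{a\})-f(D')\quad\text{for }D\subseteq D',\ a\notin D'.$$
It is *monotone* if $f(D)\le f(D')$ for $D\subseteq D'$, and *additive* if $f(D)=\sum_{a\in D}f(\{a\})$. In the game $\Gamma=(A_i,f_i)_{i\in N}$, each player $j$ picks $a_j\in A_j$, and player $i$ receives $f_i(\{a_1,\dots,a_n\})$. In the game *with abstention*, a player may also pick nothing.

Let $X_j$ be the probability simplex on $A_j$, and put
$$Y_j=\{z_j\in\mathbb R_+^{A_j}\mid\|z_j\|_1\le1\},\qquad Y=\prod_jY_j .$$
For $z\in Y$, let $R(z)$ be the random set to which each player $j$ independently contributes $a\in A_j$ with probability $z_j(a)$, and nothing with the remaining probability. Deleting the contributions of $S$ gives $R_{-S}(z)$. Put $U_i(z)=\mathbb Ef_i(R(z))$. The mixed profiles form the set $X$, or $Y$ in the game with abstention.

A *deviation* of a coalition $S$ is a random set $B$, independent of $R(x)$, which consists of one action of each member of $S$ (at most one, with abstention). The members may correlate their actions arbitrarily.

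**Definition 3.1.** Let $c\ge1$. A mixed profile $x$ is a *$c$-strong Nash equilibrium* if, for every coalition $S$ and every deviation $B$ of $S$, there is $i\in S$ with
$$\mathbb Ef_i(B\cup R_{-S}(x))\le c\,U_i(x).$$

Our algorithms access the payoffs through *value oracles*, which return the rational number $f_i(D)$ for a given set $D$. Polynomial dependence on the bit length of these values is understood.

**Theorem 3.1.** *Assume that every $f_i$ is non-negative, monotone, and submodular. Then*

*(i) $\Gamma$ has a 2-strong Nash equilibrium;*

*(ii) for rational $\varepsilon,\delta\in(0,1)$, a randomized algorithm finds a $(2+\varepsilon)$-strong Nash equilibrium with probability at least $1-\delta$, in time polynomial in $n$, $m$, $1/\varepsilon$, and $\log(1/\delta)$.*

We need two lemmas. The first collects standard properties of multilinear extensions.

**Lemma 3.1.** *Let $f$ be non-negative and submodular, and let $U(z)=\mathbb Ef(R(z))$.*

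*(i) $\nabla U$ is antitone on $Y$, and $U$ is concave on every segment of $Y$ with a non-negative direction.*

*(ii) If $f\le1$ on sets of size at most $n$, then for $z,z+h\in Y$,*
$$U(z+h)\ge U(z)+\langle\nabla U(z),h\rangle-\|h\|_1^2 .$$

*(iii) If $B\subseteq E$ is a random set independent of $R(z)$ and $y(a)=\mathbb P(a\in B)$, then*
$$\mathbb Ef(B\cup R(z))\le U(z)+\langle(\nabla U(z))_+,y\rangle .$$

*Proof.* Write $R=R(z)$. The polynomial $U$ is affine in each block $z_j$, and
$$\partial_aU(z)=\mathbb E\big[f(R_{-j}\cup\{a\})-f(R_{-j})\big]\quad\text{for }a\in A_j.\tag{3.1}$$
Second derivatives within a block vanish. For $a\in A_j$ and $a'\in A_k$ with $j\ne k$, put $D=R_{-\{j,k\}}$. Then
$$\partial_a\partial_{a'}U(z)=\mathbb E\big[f(D\cup\{a,a'\})-f(D\cup\{a\})-f(D\cup\{a'\})+f(D)\big]\le0 .$$
This proves (i). Under the assumption of (ii), these derivatives lie in $[-2,0]$, and Taylor's formula gives (ii).

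For (iii), submodularity gives
$$f(B\cup R)\le f(R)+\sum_{a\in B}\big[f(R\cup\{a\})-f(R)\big].$$
Let $a\in A_j$. The bracket vanishes if $a\in R$, and is otherwise at most $f(R_{-j}\cup\{a\})-f(R_{-j})$. The event $a\in R$ is independent of $R_{-j}$. Thus the bracket has expectation at most $(1-z_j(a))\partial_aU(z)\le(\partial_aU(z))_+$. Since $B$ is independent of $R$, (iii) follows. □

We now normalize the payoffs. Let $M_i=\max\{f_i(D)\mid|D|\le1\}$. A non-negative submodular function is subadditive, so $f_i(D)\le\max\{1,|D|\}M_i$. If $M_i=0$, then $f_i\equiv0$, and we replace it by the constant 1. This changes no equilibrium, since player $i$ cannot gain in either case. Dividing $f_i$ by $nM_i$ does not change the equilibria either. Hence we may assume that
$$f_i(D)\le1\ \text{ for }|D|\le n,\qquad\max_{|D|\le1}f_i(D)=\frac1n.\tag{3.2}$$

**Lemma 3.2.** *Let the $f_i$ be non-negative and submodular and satisfy (3.2). Let $0<\sigma\le1/(2n)$ and $0<\theta\le1-\sigma$ be rational. Put*
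$$\eta=\frac{\sigma}{6mn},\qquad T=\lceil256n^5/\eta^4\rceil,\qquad z_j^0(a)=\frac\sigma{|A_j|}\quad(a\in A_j).$$
*Then $U_i(z^0)\ge3\eta$ for all $i$. Moreover, in time polynomial in $n$, $m$, $1/\sigma$, $\log(1/\delta)$, and the bit lengths of $\sigma$ and $\theta$, one can compute $d^0,\dots,d^{T-1}\in X$ such that the following holds with probability at least $1-\delta$. Put*
$$z^{t+1}=z^t+\frac\theta Td^t,\qquad x=z^T,\qquad\rho_i^t=\langle(\nabla U_i(z^t))_+,d^t\rangle,\qquad\rho_i=\frac1T\sum_{t<T}\rho_i^t .$$
*For every deviation $B$ of every coalition $S$, with or without abstention, some $i\in S$ satisfies*
$$\mathbb Ef_i(B\cup R(x))\le U_i(x)+\rho_i+2\eta.\tag{3.3}$$

*Proof.* Each set $D$ with $|D|\le1$ equals $R(z^0)$ with probability at least $(\sigma/m)(1-\sigma)^n\ge\sigma/(2m)$. By (3.2), $U_i(z^0)\ge\sigma/(2mn)=3\eta$.

Run Algorithm 2.1 on the simplices $X_j$. At step $t$, the point $z^t$ is known, and it lies in $Y$ because $\sigma+\theta\le1$. For all $i,j$ and $a\in A_j$, average $L$ fresh samples of the difference in (3.1) for $f_i$ at $z^t$. Add $\eta/(2n)$, truncate to $[0,1]$, and call the result $p_{ij}^t(a)$.

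The samples lie in $[-1,1]$. By Hoeffding's inequality, conditionally on the past, an average has error greater than $\eta/(2n)$ with probability at most $2\exp(-L\eta^2/(8n^2))$. Take $L=\lceil8n^2\eta^{-2}\ln(2nmT/\delta)\rceil$. With probability at least $1-\delta$, all the estimates then satisfy
$$(\partial_aU_i(z^t))_+\le p_{ij}^t(a)\le(\partial_aU_i(z^t))_++\frac\eta n.\tag{3.4}$$
Step (iii) of the algorithm is a maximization over $A_j$, and the counters are integers of polynomial size. The running time is therefore as stated.

Assume (3.4), and let $q_{ij}=(\nabla_jU_i(x))_+$, where $\nabla_j$ is the gradient in block $j$. Since $x\ge z^t$, Lemma 3.1(i) gives $q_{ij}\le p_{ij}^t$ for every $t$. Also $r_i^t\le\rho_i^t+\eta$ by (3.4). By Theorem 2.1, problem (2.1) has a solution with $v_i\le\rho_i+2\eta$.

Given $B$, choose $y_j\in X_j$ for $j\in S$ with $y_j(a)\ge\mathbb P(a\in B)$ for all $a\in A_j$. Proposition 2.1 gives $i\in S$ with $\sum_{j\in S}\langle q_{ij},y_j\rangle\le\rho_i+2\eta$. Now (3.3) follows from Lemma 3.1(iii). □

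*Proof of Theorem 3.1.* Apply Lemma 3.2 with $\sigma=\varepsilon/(2n)$ and $\theta=1-\sigma$. Then $x\in X$. By monotonicity, $\nabla U_i\ge0$. Since $\|d^t\|_1=n$ and $n^2/T\le\eta$, Lemma 3.1(ii) gives
$$U_i(z^{t+1})\ge U_i(z^t)+\frac\theta T(\rho_i^t-\eta).$$
Summing over $t$, we get
$$U_i(x)\ge3\eta+\theta(\rho_i-\eta)\ge\theta(\rho_i+2\eta).$$
For the player $i$ in (3.3), monotonicity now yields
$$\mathbb Ef_i(B\cup R_{-S}(x))\le\mathbb Ef_i(B\cup R(x))\le\Big(1+\frac1\theta\Big)U_i(x)\le(2+\varepsilon)U_i(x).$$
This proves (ii).

Apart from the running time, the argument applies to real payoffs. Thus a $(2+1/k)$-strong Nash equilibrium $x^k$ exists for every $k\ge2$. Let $x^*\in X$ be a limit point. If a deviation gave every member of a coalition more than twice his or her payoff at $x^*$, then by continuity it would violate Definition 3.1 at some $x^k$. This proves (i). □

The next theorem allows an action to lower payoffs, as happens with cut functions.

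**Theorem 3.2.** *Assume that every $f_i$ is non-negative and submodular. Then the game with abstention has a 9-strong Nash equilibrium. A randomized algorithm finds one with probability at least $1-\delta$, in time polynomial in $n$, $m$, and $\log(1/\delta)$.*

*Proof.* Apply Lemma 3.2 with $\sigma=1/(30n)$ and $\theta=1/3-\sigma\ge3/10$. Every block of $z^t$ has total mass $s_t=\sigma+\theta t/T$, and $s_T=1/3$.

Fix $i$ and $t$. Let $e$ agree with $d^t$ on the coordinates where $\nabla U_i(z^t)$ is negative, and vanish elsewhere. Then $z^t+(1-s_t)e\in Y$, and Lemma 3.1(i) gives
$$0\le U_i(z^t+(1-s_t)e)\le U_i(z^t)+(1-s_t)\langle\nabla U_i(z^t),e\rangle .$$
Hence $\langle\nabla U_i(z^t),d^t\rangle\ge\rho_i^t-U_i(z^t)/(1-s_t)$. By Lemma 3.1(ii),
$$U_i(z^{t+1})\ge\frac{1-s_{t+1}}{1-s_t}U_i(z^t)+\frac\theta T\rho_i^t-\frac{\theta^2n^2}{T^2}.$$
Divide by $1-s_{t+1}\in[2/3,1]$. Using $\rho_i^t\ge0$, $\theta\le1/3$, and $n^2/T\le\eta$, we obtain
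$$\frac{U_i(z^{t+1})}{1-s_{t+1}}\ge\frac{U_i(z^t)}{1-s_t}+\frac\theta T(\rho_i^t-\eta).$$
Summation gives $\frac32U_i(x)\ge\theta(\rho_i+2\eta)$. Thus $\rho_i+2\eta\le5U_i(x)$, and the player $i$ in (3.3) satisfies
$$\mathbb Ef_i(B\cup R(x))\le6U_i(x).\tag{3.5}$$

Now condition on $B$ and $R_{-S}(x)$. The function $D\mapsto f_i(D\cup B\cup R_{-S}(x))$ on the actions of $S$ is non-negative and submodular. Let $H$ be its extension to $\prod_{j\in S}Y_j$, as in Lemma 3.1. The point $3x_S$ belongs to this set, so
$$H(x_S)\ge\tfrac23H(0)+\tfrac13H(3x_S)\ge\tfrac23H(0).$$
Taking expectations and using (3.5), we conclude that
$$\mathbb Ef_i(B\cup R_{-S}(x))\le\tfrac32\,\mathbb Ef_i(B\cup R(x))\le9U_i(x).\qquad\square$$

**Remark 3.1.** Let $f$ equal 0 on the empty set, 1 on singletons, and 2 on sets of size at least 3, with arbitrary values in $[3/2,2]$ on pairs. Its marginal values at sets of size $0$, $1$, and $2$ lie in $\{1\}$, $[1/2,1]$, and $[0,1/2]$, and they vanish at larger sets. So $f$ is monotone and submodular. This gives the embedding of bimatrix games mentioned in Section 1.

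## 4. Approximate Strong Nash Equilibria in Continuous and Generalized Games

In this section, $X_j\subseteq[0,1]^{m_j}$ is non-empty, convex, and compact, and $m=\sum_jm_j$. A continuously differentiable function $u:[0,1]^m\to\mathbb R_+$ is *monotone DR-submodular* if $\nabla u$ is non-negative and antitone (see [23]). Such a function need not be quasi-concave, as $x_1+x_2-x_1x_2$ shows.

Such a function is concave along non-negative directions. Comparing $x$ with the coordinatewise maximum of $x$ and $(y_S,x_{-S})$, we obtain
$$u(y_S,x_{-S})\le u(x)+\sum_{j\in S}\langle\nabla_ju(x),(y_j-x_j)_+\rangle\le u(x)+\sum_{j\in S}\langle\nabla_ju(x),y_j\rangle.\tag{4.1}$$
Comparing $x$ with $0$ gives
$$0\le\langle\nabla u(x),x\rangle\le u(x)-u(0)\le u(x).\tag{4.2}$$

**Theorem 4.1.** *Assume that each $u_i$ is non-negative and monotone DR-submodular, that $\|\nabla_ju_i\|_1\le1$ for all $j$, and that $\nabla u_i$ is $L$-Lipschitz in the Euclidean norm. Let $\eta\in(0,1]$ and $T=\lceil\max\{256n^5/\eta^4,\ Lm/\eta\}\rceil$. With $T$ evaluations of each gradient and $T$ linear maximizations over each $X_j$, a deterministic algorithm finds $x\in X$ with the following property. For every coalition $S$ and every $y_S\in\prod_{j\in S}X_j$, some $i\in S$ satisfies*
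$$u_i(y_S,x_{-S})\le2u_i(x)+2\eta .$$

*Proof.* Run Algorithm 2.1 with $p_{ij}^t=\nabla_ju_i(z^t)$, where $z^t=T^{-1}\sum_{s<t}d^s$. Then $x=z^T\in X$. The Lipschitz condition gives
$$u_i(z^{t+1})\ge u_i(z^t)+\frac{r_i^t}T-\frac{Lm}{2T^2},$$
so $T^{-1}\sum_tr_i^t\le u_i(x)+\eta$. The vectors $q_{ij}=\nabla_ju_i(x)$ satisfy $0\le q_{ij}\le p_{ij}^t$ for all $t$. The assertion follows from Theorem 2.1, Proposition 2.1, and (4.1). □

For a generalized game $\Gamma=(X_i,F_i,u_i)_{i\in N}$, we use the coalitional deviations of [5, Definition 4.2]. Put $F(x)=\prod_jF_j(x)$.

**Definition 4.1.** A point $x\in F(x)$ is a *$c$-strong Nash equilibrium* of $\Gamma$ if, for every coalition $S$ and every $y_S\in\prod_{j\in S}F_j(x)$, some $i\in S$ satisfies $u_i(y_S,x_{-S})\le c\,u_i(x)$.

Mappings with open lower sections are lower semicontinuous. In finite dimensions, the next theorem therefore allows all the constraint mappings of [5, Theorem 4.2]. It asserts existence only.

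**Theorem 4.2.** *Assume that, for each $i\in N$,*

*(i) $X_i\subseteq[0,1]^{m_i}$ is non-empty, convex, and compact;*

*(ii) $F_i:X\to2^{X_i}$ is lower semicontinuous with non-empty convex values;*

*(iii) $u_i$ is non-negative and monotone DR-submodular;*

*(iv) $\Delta=\{x\in X\mid x\in F(x)\}$ is closed.*

*Then $\Gamma$ has a 2-strong Nash equilibrium.*

*Proof.* Fix $\gamma>0$, and let $\Lambda$ be the probability simplex of $\mathbb R^n$ translated by $\gamma\mathbf 1$. For $\xi=(x,w)$ and $\zeta=(y,w')$ in $X\times\Lambda$, define $K(\xi)=F(x)\times\Lambda$ and
$$g_j(\xi)=\frac1{w_j}\sum_iw_i\langle\nabla_ju_i(x),x_j\rangle-\langle\nabla u_j(x),x\rangle,$$
$$\varphi(\xi,\zeta)=\sum_iw_i\langle\nabla u_i(x),y-x\rangle+\langle g(\xi),w'\rangle .$$
The function $\varphi$ is continuous and is affine in $\zeta$. Also $\varphi(\xi,\xi)=\langle g(\xi),w\rangle=0$.

We claim that some $\xi\in K(\xi)$ satisfies $\varphi(\xi,\zeta)\le0$ for all $\zeta\in K(\xi)$. The argument is known (compare [24] and [5, Theorem 2.3]). Suppose that the claim fails. Let
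$$P(\xi)=\{\zeta\in K(\xi)\mid\varphi(\xi,\zeta)>0\}.$$
This mapping is lower semicontinuous, being the intersection of $K$ with a mapping that has an open graph. Consider the mapping equal to $P$ on the closed set $\Delta\times\Lambda$ and to $K$ elsewhere. It is lower semicontinuous and has non-empty convex values. Every such mapping from a metric space into a Euclidean space has a continuous selection [25, Theorem 3.1$'''$]. By Brouwer's theorem, the selection has a fixed point $\xi$. Then $\xi\in K(\xi)$, so $\xi\in\Delta\times\Lambda$ and $\xi\in P(\xi)$. This contradicts $\varphi(\xi,\xi)=0$.

Let $\xi=(x,w)$ be as in the claim, and put $C=\max_X\sum_ku_k$. Take $y=x$, and let $w'$ be the $j$th vertex of $\Lambda$. By (4.2),
$$g_j(\xi)\le-\gamma\sum_kg_k(\xi)\le\gamma C .$$
Next take $w'=w$, and let $y$ differ from $x$ only in block $j$. For every $y_j\in F_j(x)$, we get
$$\sum_iw_i\langle\nabla_ju_i(x),y_j\rangle\le\sum_iw_i\langle\nabla_ju_i(x),x_j\rangle\le w_j\big(u_j(x)+\gamma C\big).$$
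Apply Proposition 2.1 to the sets $F_j(x)$, and then use (4.1). Every feasible deviation of a coalition from $x$ leaves some member $i$ with payoff at most $2u_i(x)+\gamma C$.

Finally, let $\gamma\to0$ along a sequence for which these points converge to $x^*$. By (iv), $x^*\in F(x^*)$. By (ii), each feasible deviation from $x^*$ is a limit of feasible deviations from these points. Along a subsequence the member $i$ is constant, and passing to the limit proves the theorem. □

## 5. Optimality of the Factor 2 and Necessity of Mixed Strategies

Both constructions below use non-negative additive payoffs and pure deviations.

**Theorem 5.1.** *Let $1\le c<2$. For all sufficiently large $n$, some finite $n$-player game with non-negative additive payoffs has no $c$-strong Nash equilibrium in mixed strategies. This remains true if only pairs may deviate.*

*Proof.* Each player names another player, and the payoff of $i$ is the number of players who name $i$. Let $x$ be a mixed profile, so that $\sum_iU_i(x)=n$. Choose $\tau>0$ with $(c-1)(1+\tau)<1$, and put
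$$Q=\{i\mid U_i(x)\le1+\tau\}.$$
Then $|Q|\ge\tau n/(1+\tau)$. The sum of $x_i(j)+x_j(i)$ over the unordered pairs in $Q$ is at most $|Q|$. Hence some pair in $Q$ has $x_i(j)+x_j(i)\le2/(|Q|-1)$.

If these two players name each other, each gains at least $1-2/(|Q|-1)$. For large $n$, independently of $x$, this exceeds $(c-1)(1+\tau)$. Both then receive more than $c$ times their former payoffs. □

The mixed extension of this game has linear payoffs with non-negative coefficients. So the factor 2 is optimal in Section 4 as well.

For pure strategies, we amplify the lower bound for stable committees of Jiang, Munagala, and Wang [13]. Let $W=\mathbb Z_8\times\mathbb Z_8$ serve both as a set of voters and as a set of candidates. Voter $(s,t)$ gives candidate $(a,b)$ the *position* $8[a-s]+[b-t]$, where $[\cdot]$ is the residue in $\{0,\dots,7\}$. Smaller positions are better.

**Lemma 5.1.** *For every list of 7 candidates, there is a candidate whom at least 14 voters strictly prefer to all candidates on the list.*

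*Proof.* Let $n_a$ be the number of entries with first coordinate $a$. There is $a$ with $n_{a-1}=0$ and $n_a\le1$. Otherwise every zero would be followed by a number at least 2, which would give $\sum_an_a\ge8$.

If $n_a=1$, let $(a,b)$ be the corresponding entry. If $n_a=0$, choose any $b$. Consider the 14 voters $(s,t)$ with $s\in\{a-1,a\}$ and $t\ne b$. They prefer $(a,b-1)$ to every candidate whose first coordinate is outside $\{a-1,a\}$. They also prefer it to $(a,b)$, because $[b-1-t]=[b-t]-1$. □

**Theorem 5.2.** *For infinitely many $n$, some finite $n$-player game with non-negative additive payoffs has no $n^{1/10}$-strong Nash equilibrium in pure strategies.*

*Proof.* Fix an integer $h\ge1$, a number $c$ with $1\le c<(49/32)^h$, and $M>7c$. For $0\le\ell\le h$, the players of level $\ell$ are the pairs
$$(v,k)\in W^\ell\times\{1,\dots,7\}^{h-\ell}.$$
Call the players of level 0 *roots*, and those of level $h$ *leaves*. For $\ell<h$, the *children* of $(v,(k_1,k'))$ are the 64 players $((v,w),k')$ with $w\in W$. Each player other than a root has 7 parents, and these parents have the same children.

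Each leaf names a root, and every other player names a candidate. A root receives 1 from each leaf that names it. A player $((v,w),k')$ receives $M^{-p}$ from each parent, where $p$ is the position that voter $w$ gives to the candidate named by this parent. These payoffs are additive.

Take a pure profile. There are $7^h$ roots and $64^h$ leaves, so some root receives at most $(64/7)^h$. We build a coalition level by level, starting with this root.

For each member that is not a leaf, apply Lemma 5.1 to the candidates originally named by the 7 parents of its children. The member switches to the candidate given by the lemma, and 14 children who prefer this candidate join the coalition. If the best original position for such a child is $p$, then its old payoff is at most $7M^{-p}$. Its new payoff is at least $M^{-p+1}>7cM^{-p}$.

The members on a given level have distinct first components $v$. Hence the coalition contains $14^h$ leaves. They all name the chosen root, which then receives at least $14^h>c(64/7)^h$. Every member gains by a factor greater than $c$, so no pure $c$-strong Nash equilibrium exists.

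The number of players is $n=\sum_\ell64^\ell7^{h-\ell}<2\cdot64^h$. Since $64^{1/10}<49/32$, we can take $c=n^{1/10}$ for all large $h$. □

## 6. Concluding Remarks

Exact strong Nash equilibria can fail to exist for two players with affine payoffs. Sections 3 and 5 show that non-negative monotone submodular payoffs nevertheless allow stability against all coalitions up to the factor 2. This factor is optimal, and it can be approached in polynomial time. The proofs for finite games use no fixed point theorem.

Three questions remain open. We do not know the optimal factor in Theorem 3.2. We do not know whether a constant factor holds in independent mixed strategies for monotone subadditive payoffs. Finally, Theorem 2.1 requires the strategy sets to be fixed, and it would be interesting to find an efficient algorithm for the moving constraints of Theorem 4.2.

## REFERENCES

[1] R. J. Aumann, Acceptable points in general cooperative $n$-person games, Contributions to the Theory of Games IV, pp. 287-324, Princeton University Press, 1959.

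[2] T. Ichiishi, A social coalitional equilibrium existence lemma, Econometrica 49 (1981), 369-377.

[3] R. Nessah, G. Tian, On the existence of strong Nash equilibria, J. Math. Anal. Appl. 414 (2014), 871-885.

[4] V. Scalzo, Existence of strong equilibrium in discontinuous games, J. Math. Anal. Appl. 491 (2020), 124247.

[5] J. Liu, Variational inequalities, Ky Fan minimax inequality, and strong Nash equilibria in generalized games, J. Nonlinear Var. Anal. 8 (2024), 249-264.

[6] M. Feldman, T. Tamir, Approximate strong equilibrium in job scheduling games, J. Artificial Intelligence Res. 36 (2009), 387-414.

[7] T. D. Hansen, O. A. Telelis, On pure and (approximate) strong equilibria of facility location games, arXiv:0809.4792, 2008.

[8] E. Anshelevich, S. Sekar, Approximate equilibrium and incentivizing social coordination, arXiv:1404.4718, 2014.

[9] M. Rahn, G. Schäfer, Efficient equilibria in polymatrix coordination games, Proceedings of MFCS, 2015.

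[10] M. Liu, G. Farina, A. Ozdaglar, Computing equilibrium beyond unilateral deviation, arXiv:2604.28186, 2026.

[11] H. E. Scarf, On the existence of a cooperative solution for a general class of $N$-person games, J. Economic Theory 3 (1971), 169-181.

[12] B. Fain, K. Munagala, N. Shah, Fair allocation of indivisible public goods, Proceedings of ACM EC, 2018.

[13] Z. Jiang, K. Munagala, K. Wang, Approximately stable committee selection, Proceedings of STOC, 2020.

[14] K. Munagala, Y. Shen, K. Wang, Z. Wang, Approximate core for committee selection via multilinear extension and market clearing, Proceedings of SODA, 2022.

[15] X. Chen, X. Deng, S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, J. ACM 56 (2009), Article 14.

[16] D. K. Foley, Lindahl's solution and the core of an economy with public goods, Econometrica 38 (1970), 66-72.

[17] M. Elliott, B. Golub, A network approach to public goods, J. Political Economy 127 (2019), 730-776.

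[18] K. Jain, A polynomial time algorithm for computing an Arrow-Debreu market equilibrium for linear utilities, SIAM J. Comput. 37 (2007), 303-318.

[19] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, SIAM J. Comput. 40 (2011), 1740-1766.

[20] C. Chekuri, T. S. Jayram, J. Vondrák, On multiplicative weight updates for concave and submodular function maximization, Proceedings of ITCS, 2015.

[21] M. Feldman, J. Naor, R. Schwartz, A unified continuous greedy algorithm for submodular maximization, Proceedings of FOCS, 2011.

[22] S. Hart, A. Mas-Colell, A simple adaptive procedure leading to correlated equilibrium, Econometrica 68 (2000), 1127-1150.

[23] A. A. Bian, B. Mirzasoleiman, J. M. Buhmann, A. Krause, Guaranteed non-convex optimization: Submodular maximization over continuous domains, Proceedings of AISTATS, 2017.

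[24] P. Cubiotti, Existence of solutions for lower semicontinuous quasi-equilibrium problems, Comput. Math. Appl. 30 (1995), 11-22.

[25] E. Michael, Continuous selections I, Ann. of Math. 63 (1956), 361-382.
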